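# How Long Must the Segments Be? Consistency Thresholds for Stepwise Signal Extraction via Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

This article determines when the maximum marginal likelihood estimator of a stepwise signal recovers the number of change-points. We consider $n$ independent observations from a regular $d$-parameter exponential family, a fixed signal, and a prior density that is continuous and positive at the true parameters. Each fitted segment must contain at least $h=o(n)$ observations. For $d=1$ the estimator is consistent if and only if $h/(n^{1/3}\log n)\to\infty$. For $d\ge3$ it is consistent if and only if $h\to\infty$. For $d=2$ the threshold is $(\log n)^{5/2}$, up to a constant factor, and when $h=o((\log n)^{5/2})$ the estimator reports $n^{1-o(1)}$ change-points. Whenever it is consistent, it locates each change-point within $O_p(1)$ observations and agrees with an oracle that knows the segment parameters. For exponential families, these results sharpen the consistency theorem of Du, Kao, and Kou (2016) and correct it when $d\le2$.

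KEY WORDS: Asymptotic consistency; Change-points; Empirical Bayes; Exponential family; Minimum segment length; Scan statistic.

## 1. INTRODUCTION

Photon counts from a single molecule and copy number measurements along a chromosome are both commonly modeled as noisy step functions. The first task in analyzing such data is to decide how many steps there are and where they occur. In statistical terms, one must estimate the number and locations of the change-points.

The frequentist theory of this problem is well developed. Hinkley (1970) described the error of the maximum likelihood estimator of one change-point through a two-sided random walk. Errors of order $O_p(1)$ for a known number of change-points were obtained by Yao and Au (1989) and He and Severini (2010). An unknown number can be selected by the Bayesian information criterion or a modification of it (Yao 1988; Zhang and Siegmund 2007), or by multiscale testing (Frick, Munk, and Sieling 2014). For changes in the mean, Verzelen et al. (2023) attained optimal detection and localization rates with a penalty that charges more for short segments.

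Bayesian methods replace the explicit penalty by integration over the segment parameters; see Lian (2010) for posterior consistency in a normal model. Du, Kao, and Kou (2016) proposed to weight all segmentations equally and to maximize the marginal likelihood. Their Theorem 3.1 asserts that the number of change-points is recovered, with location errors $o_p(n)$, whenever the minimum segment length satisfies $h\to\infty$ and $h=o(n)$. This consistency result continues to be cited (Chan 2023), and we know of no sharper result on when the estimator recovers the number of change-points. On the other hand, Rigaill, Lebarbier, and Robin (2012) found in simulations that equal weights can seriously impair the selection of that number. The frequentist results above do not settle the question, because the marginal likelihood charges *less* for a short segment than for a long one.

We study the question for a fixed signal in a regular $d$-parameter exponential family, with a prior density that is continuous and positive at the true parameters and with $h=o(n)$.

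1. For $d=1$, consistency is equivalent to $h/(n^{1/3}\log n)\to\infty$. For $d\ge3$, it is equivalent to $h\to\infty$.
2. For $d=2$, which includes normal data with unknown mean and variance, the threshold has order $(\log n)^{5/2}$. Below a small multiple of it, polynomially many false change-points appear.
3. Whenever the estimator is consistent, its location errors are $O_p(1)$ and it agrees with Hinkley's estimator for known parameters.
4. These conclusions extend to empirical Bayes priors whose hyperparameters converge, under continuity and domination conditions.

Section 2 defines the model and the estimator. Section 3 states the results, and Section 4 applies them to normal and Poisson data. Section 5 concludes, and Section 6 contains the proofs.

## 2. THE MARGINAL LIKELIHOOD METHOD

### 2.1 Basic Notations

Let $x_1,\dots,x_n$ be independent, and let $x_i$ have density $f(\cdot|\theta(i))$. We write $(a,b]$ for the integers $a+1,\dots,b$. A segmentation with $m$ segments is a set of integers $\boldsymbol\tau=\{0=\tau_0<\dots<\tau_m=n\}$. The true segmentation $\boldsymbol\tau^0$ has $m_0\ge1$ segments, and $\theta(i)=\theta_j$ on $(\tau^0_{j-1},\tau^0_j]$. "With high probability" means with probability tending to one as $n\to\infty$.

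### 2.2 The Maximum Marginal Likelihood Estimator

For a prior density $\pi$ and a set of indices $I$, put
$$
D(I)=\int\prod_{i\in I}f(x_i|\theta)\,\pi(\theta)\,d\theta,\qquad
B(I)=\frac{D(I)}{\prod_{i\in I}f(x_i|\theta(i))},\qquad b(I)=\log B(I).
$$
Up to a term that does not involve $\boldsymbol\tau$, the log marginal likelihood is
$$
V(\boldsymbol\tau)=\sum_{j=1}^m b((\tau_{j-1},\tau_j]).
$$
Call $\boldsymbol\tau$ *admissible* if each of its segments has length at least $h=h(n)$. The estimator $\hat{\boldsymbol\tau}$ is any admissible maximizer of $V$, and $\hat m$ is its number of segments. For equally spaced observation times, this is the estimator in Theorem 3.1 of Du, Kao, and Kou (2016), with $h=\lceil n\overline\Delta(n)\rceil$ in their notation.

Our benchmark for localization is the oracle log-likelihood
$$
Q_j(t)=\sum_{\tau^0_{j-1}<i\le t}\log f(x_i|\theta_j)+\sum_{t<i\le\tau^0_{j+1}}\log f(x_i|\theta_{j+1}),\qquad \tau^0_{j-1}\le t\le\tau^0_{j+1}.
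$$

## 3. ASYMPTOTIC STUDY OF THE MINIMUM SEGMENT LENGTH

We begin with a heuristic, which the proofs do not use. Inserting a segment of length $h$ in the middle of a homogeneous stretch costs about $u=\frac d2\log(nh)$ in log marginal likelihood. Scan statistic calculations suggest that roughly $(n/h)u^{1+d/2}e^{-u}$ separate places have a log-likelihood ratio large enough to pay this cost. That number has order one when
$$
h\asymp n^{(2-d)/(2+d)}\log n .
$$
This gives the right threshold for $d=1$ and suggests that interior segments are harmless for $d\ge3$.

For $d=2$ it predicts $\log n$, which is too small. Two unprofitable short segments and the gap between them can act as one more valuable unit, and such units can be paired again. The proofs show that the effect of repeated pairing is governed by $(\log n)^5/h^2$.

We work under the following regularity conditions.

1. The family $f(x|\theta)=\exp\{\theta^\top T(x)-A(\theta)\}$ is a minimal exponential family whose natural parameter space is open in $\mathbb R^d$.
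2. The probability density $\pi$ is continuous and positive at $\theta_1,\dots,\theta_{m_0}$.
3. The number $m_0$ and the parameters $\theta_j$ are fixed, $\theta_j\ne\theta_{j+1}$, and the ratios $\tau_j^0/n$, $0\le j\le m_0$, have distinct limits.
4. The integer $h$ satisfies $1\le h=o(n)$.

The first condition covers the normal, Poisson, gamma and multinomial families, and it implies $E\,B(I)=1$. The second requires neither conjugacy nor a tail bound. The fourth permits $h=1$. No further bound is placed on $\hat m$.

**Lemma 3.1.** Assume conditions (1)–(4) with $m_0=1$. Then
$$
\max\{V(\boldsymbol\tau):\boldsymbol\tau\ne\{0,n\}\text{ admissible}\}-V(\{0,n\})\xrightarrow{P}-\infty
$$
in each of the following cases:

- $d=1$ and $h/(n^{1/3}\log n)\to\infty$;
- $d=2$ and $h\ge C_2(\log n)^{5/2}$, for a sufficiently large constant $C_2$;
- $d\ge3$ and $h\to\infty$.

**Lemma 3.2.** Assume conditions (1)–(4) with $m_0=1$ and $d=2$. There is $c_2>0$ such that, for every $\beta\in(0,1)$, if $h\le c_2(\beta\log n)^{5/2}$ then $V(\hat{\boldsymbol\tau})\ge n^{1-\beta}$ with high probability.

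**Lemma 3.3.** Assume conditions (1)–(4), and let $u_j=\min_k|\hat\tau_k-\tau_j^0|$. Then $u_j=o_p(n)$. Moreover, there are $c>0$ and $\xi_n=O_p(1)$ such that, with high probability, the inequality
$$
V(\boldsymbol\tau')\ge V(\hat{\boldsymbol\tau})+c\sum_j u_j-\xi_n \tag{3.1}
$$
holds

- (i) for $\boldsymbol\tau'=\boldsymbol\tau^0$, if $\hat m=m_0$;
- (ii) for some $\boldsymbol\tau'\supseteq\boldsymbol\tau^0$ with at least $\hat m$ segments, all of length at least $h/2$, if $h\to\infty$.

The first two lemmas concern overfitting within one true segment. The third reduces a general signal to that case.

**Theorem 3.1.** Assume conditions (1)–(4).

(a) For every $d$, $P(\hat m\ge m_0)\to1$, and
$$
P\{\hat m=m_0\text{ and, for some }1\le j<m_0,\ \hat\tau_j\text{ does not maximize }Q_j\}\to0.
$$
On the event $\hat m=m_0$, we have $\max_j|\hat\tau_j-\tau_j^0|=O_p(1)$.

(b) Let $d=1$. Then $P(\hat m=m_0)\to1$ if and only if $h/(n^{1/3}\log n)\to\infty$. If this ratio tends to zero, then $P(\hat m>m_0)\to1$.

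(c) Let $d=2$. There are constants $0<c_*<C_*<\infty$, depending only on the family, the prior and the $\theta_j$, with the following properties. If $h\ge C_*(\log n)^{5/2}$, then $P(\hat m=m_0)\to1$. If $\beta\in(0,1)$ and $h\le c_*(\beta\log n)^{5/2}$, then $P(\hat m\ge n^{1-\beta})\to1$.

(d) Let $d\ge3$. Then $P(\hat m=m_0)\to1$ if and only if $h\to\infty$.

The hyperparameters may also be estimated from the data.

**Corollary 3.1.** Assume conditions (1), (3) and (4), and let $\hat\alpha_n\xrightarrow{P}\alpha^*$. Suppose that the prior density $\pi(\theta|\alpha)$ is jointly continuous and positive at each $(\theta_j,\alpha^*)$. Suppose also that $\pi(\cdot|\alpha)\le\bar\pi$ for one integrable function $\bar\pi$ and all $\alpha$ near $\alpha^*$. Then Theorem 3.1 holds for the prior $\pi(\cdot|\hat\alpha_n)$.

*Remark 1.* The conditions $h\to\infty$ and $h=o(n)$ of Du, Kao, and Kou (2016) are therefore not sufficient when $d\le2$. For example, take $N(\mu,1)$ data with no change-point, a normal prior, and $h=\lceil n^{1/4}\rceil$. Then $P(\hat m=1)\to0$. Their Lemma 3.1 bounds the marginal likelihood ratio of a given segmentation, whereas consistency requires a bound on the maximum over all segmentations.

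## 4. CONSEQUENCES FOR THE CHOICE OF PRIOR

*Normal data.* With unknown segment means and variances, $d=2$. The Norm-A and Norm-B priors of Du, Kao, and Kou (2016) have densities proportional to
$$
(\sigma^2)^{-(\nu_0+3)/2}\exp\bigl[-\{\kappa_0(\mu-\mu_0)^2+\nu_0\sigma_0^2\}/(2\sigma^2)\bigr].
$$
Here $\kappa_0$ and $\nu_0$ are fixed, $\mu_0$ is the sample mean, and $\sigma_0^2$ is a multiple of the sample variance. Both statistics converge. Near their limits, the expression in braces is at least half its limiting value for every $\mu$, which gives an integrable envelope. By Corollary 3.1, the threshold has order $(\log n)^{5/2}$ for both priors.

*Poisson data.* Here $d=1$. The Pois-P prior of the same article is a gamma density whose shape and rate converge to positive limits. Nearby gamma densities have an integrable envelope of the form $C(\lambda^{a_1-1}+\lambda^{a_2-1})e^{-c\lambda}$. Consistency is therefore equivalent to $h/(n^{1/3}\log n)\to\infty$.

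In both models, no fixed prior satisfying condition (2) changes the order of the threshold.

## 5. CONCLUSION

For a fixed signal in a regular exponential family, the minimum segment length needed by the marginal likelihood method depends on the parameter dimension. We found necessary and sufficient conditions for $d=1$ and $d\ge3$, and the exact order of the threshold for $d=2$. Above these thresholds, the estimator localizes as well as the oracle likelihood.

We have not determined whether $d=2$ has a sharp critical constant. Non-exponential families and signals that vary with $n$ are not treated here.

## 6. SUPPLEMENTARY MATERIALS: PROOFS

Throughout, $L=\log n$, $n$ is large, and $c,C$ are positive constants that may change from line to line.

### 6.1 Preliminary Estimates

When working at a true parameter $\theta_j$, we change coordinates affinely and take $f(\cdot|\theta_j)$ as the base measure. We can then assume that $\theta_j=0$, $A(0)=0$, $\nabla A(0)=0$, and $\nabla^2A(0)$ is the identity. In particular $A\ge0$. Set $A=\infty$ outside the parameter space, and put
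$$
S_I=\sum_{i\in I}T(x_i),\quad l_I(\theta)=\theta^\top S_I-|I|A(\theta),\quad \Lambda_I=\sup_\theta l_I(\theta),\quad B_0(I)=\int e^{l_I(\theta)}\pi(\theta)\,d\theta .
$$
Thus $B_0(I)=D(I)/\prod_{i\in I}f(x_i|\theta_j)$, which equals $B(I)$ if $I$ lies in the $j$th true segment.

Choose $r_0,\pi_*\in(0,1)$ so that, on $|\theta|\le2r_0$, the eigenvalues of $\nabla^2A$ lie in $[1/2,2]$ and $\pi_*\le\pi\le1/\pi_*$. For $0<r\le r_0$, call $I$ *$r$-typical* for $\theta_j$ if $|S_I|\le r|I|/8$ and $|I|$ exceeds a sufficiently large constant depending on $r$. The next lemma is a deterministic form of Laplace's approximation.

**Lemma 6.1.** For every nonempty $I$ and $|\theta|\le r_0$,
$$
\log B_0(I)\ge l_I(\theta)-\tfrac d2\log|I|-C. \tag{6.1}
$$
If $I$ is $r$-typical, then
$$
\sup_{|\theta|\ge r}l_I(\theta)\le-r^2|I|/8\le\log B_0(I)-r^2|I|/16. \tag{6.2}
$$
If $I$ is $r_0$-typical, then $l_I$ has a maximizer $\hat\theta$ with $|\hat\theta|\le2|S_I|/|I|$, we have $\Lambda_I\le|S_I|^2/|I|$, and
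$$
\bigl|\log B_0(I)-\Lambda_I+\tfrac d2\log|I|\bigr|\le C,\qquad \Lambda_I=\frac{|S_I|^2}{2|I|}+O\Bigl(\frac{|S_I|^3}{|I|^2}\Bigr), \tag{6.3}
$$
$$
B_0(I)\le C\int_{|\theta|\le3\sqrt{y/|I|}}e^{l_I(\theta)}\,d\theta\quad\text{for all }y\ge1+\Lambda_I. \tag{6.4}
$$

*Proof.* The average of $l_I$ over the ball of radius $r_0|I|^{-1/2}$ about $\theta$ is at least $l_I(\theta)-1$. By Jensen's inequality, the integral of $e^{l_I}$ over that ball is at least $c|I|^{-d/2}e^{l_I(\theta)}$. This proves (6.1).

If $I$ is $r$-typical and $|\theta|=r$, then $l_I(\theta)\le|I|(r^2/8-r^2/4)$. Concavity and $l_I(0)=0$ extend this bound to $|\theta|\ge r$. The second inequality in (6.2) follows from (6.1) at $\theta=0$.

With $r=r_0$, it follows that the maximizer lies inside the ball and solves $\nabla A(\hat\theta)=S_I/|I|$. The Hessian bounds give the stated bounds on $|\hat\theta|$ and $\Lambda_I$, as well as
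$$
l_I(\theta)\le\Lambda_I-|I|\,|\theta-\hat\theta|^2/4\qquad(|\theta|\le r_0).
$$
Integrating this and using (6.1) and (6.2) gives the first part of (6.3). The second part is Taylor's formula. At $\theta=0$, the display gives $|\hat\theta|\le2\sqrt{\Lambda_I/|I|}$. Hence the domain in (6.4) contains the ball of radius $r_0|I|^{-1/2}$ about $\hat\theta$. The Jensen bound and (6.3) now give (6.4). ∎

For the rest of this subsection, the data are iid with parameter $0$. For an interval $K$, let $Y(K)$ be the maximum of $|S_J|$ over subintervals $J\subseteq K$. Doob's $L^2$ inequality and the bound $|S|\le\max_{v\in\{-1,1\}^d}v^\top S$ give the first estimate below. Markov's inequality then gives the second:
$$
Ee^{\lambda Y(K)}\le Ce^{C\lambda^2|K|}\quad(0\le\lambda\le c),\qquad
P\{Y(K)\ge z\sqrt{|K|}\}\le Ce^{-cz^2}\quad(0\le z\le\sqrt{|K|}). \tag{6.5}
$$

For $d=1$ we use the theorem of Komlós, Major, and Tusnády (1976). It states that iid variables with mean zero, variance one and a moment generating function finite near zero can be coupled with iid standard normal variables so that the first $n$ partial sums differ by $O(\log n)$ almost surely. Let $W_I$ be the sum of the normal variables over $I$, and let $Z_I=W_I/\sqrt{|I|}$. By (6.3) and (6.5), with high probability,
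$$
\bigl|b(I)-\tfrac12Z_I^2+\tfrac12\log|I|\bigr|\le C\quad\text{for all intervals }I\subseteq(0,n]\text{ with }|I|\ge n^{1/4}. \tag{6.6}
$$
Indeed, $|S_I|\le C\sqrt{|I|L}$ for all such $I$, so the coupling and Taylor errors are both $O(L^{3/2}|I|^{-1/2})=o(1)$. For $W$, the first bound in (6.5) holds for all $\lambda\ge0$.

Let $\mathcal I(\ell,\Delta)$ be the family of intervals with left endpoint in $[0,\ell]\cap\Delta\mathbb Z$ and right endpoint in $[2\ell,3\ell]\cap\Delta\mathbb Z$. For a given member $I$, at most $4u$ members $J$ satisfy $|I\triangle J|=u\Delta$, where $u\ge1$. The orders in the next lemma are classical (Siegmund and Venkatraman 1995; Kabluchko 2007). We include a short proof.

**Lemma 6.2.** If $4\le z^2\le\ell\le n$ and $z>0$, then
$$
P\Bigl\{\max_{I\subseteq(0,n],\ \ell\le|I|<2\ell}|Z_I|>z\Bigr\}\le C(n/\ell)z^3e^{-z^2/2}.
$$
If in addition $z$ is sufficiently large, then
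$$
P\Bigl\{\max_{I\subseteq(0,3\ell],\ |I|\ge\ell}Z_I>z\Bigr\}\ge cz^3e^{-z^2/2}.
$$

*Proof.* Let $\bar\Phi$ be the standard normal tail. Divide the line into cells of length $\lfloor\ell/z^2\rfloor$. The endpoints of $I$ lie in one of at most $C(n/\ell)z^4$ pairs of cells. Fix a pair, let $I^\circ$ be the interval between the cells, and let $Y,Y'$ be the cell maxima for $W$. These involve disjoint observations, and $|Z_I|\le|Z_{I^\circ}|+(Y+Y')/\sqrt\ell$. For $t\ge0$ we have $\bar\Phi(z-t)\le\bar\Phi(z)e^{(z+1)t}$. By (6.5), each pair therefore contributes at most $C\bar\Phi(z)$.

For the lower bound, use $\mathcal I(\ell,\lceil\kappa\ell/z^2\rceil)$ with $\kappa$ a large constant. It has at least $cz^4$ members. The correlation $\varrho$ of $Z_I$ and $Z_J$ satisfies $1-\varrho\ge|I\triangle J|/(6\ell)$. Thus
$$
P(Z_I>z,\ Z_J>z)\le\bar\Phi\bigl(z\sqrt{2/(1+\varrho)}\bigr)\le\bar\Phi(z)e^{-z^2|I\triangle J|/(24\ell)}.
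$$
For large $\kappa$, the sum over $J\ne I$ is at most $\bar\Phi(z)/2$. Bonferroni's inequality completes the proof. ∎

### 6.2 Proof of Lemma 3.1

Let $R$ be the maximum of $V(\boldsymbol\tau)+\frac d2L$ over admissible segmentations with $k\ge2$ segments. By (6.1), it suffices to show that $P(R>x)\to0$ for each fixed real $x$.

**The case $d\ge3$.** We use a fractional moment, a device familiar from pinning models (Derrida et al. 2009). Put $\gamma=5/6$ and $\zeta=\gamma d/2>1$. Consider the event that $I$ is $r_0$-typical and $y-1\le\Lambda_I<y$, for an integer $y\ge1$. Bound $B(I)^{\gamma-1}$ by (6.3) and $B(I)$ by (6.4). Since $Ee^{l_I(\theta)}\le1$, this event contributes at most $C|I|^{-\zeta}y^{d/2}e^{-y/6}$ to $EB(I)^\gamma$. By Hölder's inequality and (6.5), the atypical event contributes at most $Ce^{-c|I|}$. Hence $EB(I)^\gamma\le C|I|^{-\zeta}$.

One of the $k$ segments has length at least $n/k$, and its length is determined by the others. Markov's inequality and independence give
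$$
P(R>x)\le e^{-\gamma x}\sum_{k\ge2}C^kk^{1+\zeta}\Bigl(\sum_{t\ge h}t^{-\zeta}\Bigr)^{k-1}\to0.
$$

**A covering bound for $d\le2$.** The *scales* are the numbers $h,2h,4h,\dots$ not exceeding $n$. Sums over $\ell$ below run over the scales. Let $y(\ell)\ge4$ be such that $q(\ell)=y(\ell)/\ell\to0$ uniformly.

Given an admissible segmentation with segments $I_1,\dots,I_k$, let $\ell_j$ be the scale with $\ell_j\le|I_j|<2\ell_j$, and put $q_j=q(\ell_j)$. For $1\le j<k$, set
$$
\Delta_j=\lfloor1/(q_j+q_{j+1})\rfloor,\qquad a_j=\Delta_j\lfloor\tau_j/\Delta_j\rfloor,\qquad K_j=(a_j,a_j+\Delta_j].
$$
Call the list of scales $\ell_j$ and cells $K_j$ the *skeleton* of the segmentation. Since $\Delta_j\le\min(\ell_j,\ell_{j+1})/4$, the cells are disjoint. Removing them from $(0,n]$ leaves $k$ nonempty *cores* $I_j^\circ\subseteq I_j$. Write $Y_j=Y(K_j)$, with $Y_0=Y_k=0$.

We count the skeletons with given scales. Some index $j_*$ has $\ell_{j_*}\ge n/(2k)$. Choose the cells to the left of that segment successively from the left, and the others successively from the right. There are at most $C\ell_j(q_j+q_{j+1})$ choices for $K_j$ if $j<j_*$, and at most $C\ell_{j+1}(q_j+q_{j+1})$ choices if $j\ge j_*$. The count is thus at most
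$$
C^kn^{-1}\prod_{j\le k}\ell_j\prod_{j<k}(q_j+q_{j+1}).
$$

Suppose that, for some $\gamma>0$ and on an event $\mathcal G$, every admissible segmentation satisfies
$$
B(I_j)^\gamma\le H_j\exp\{C\sqrt{q_j}\,(Y_{j-1}+Y_j)\}. \tag{6.7}
$$
Here $H_j$ depends only on the skeleton and the data in $I_j^\circ$, and $EH_j\le v_j(\ell_j)$. For a fixed skeleton, the cores and cells are independent. By (6.5), each cell contributes a bounded factor to the expectation of the product of the right sides of (6.7). Apply Markov's inequality to each skeleton and expand $\prod(q_j+q_{j+1})$. This gives
$$
P(\mathcal G,\ R>x)\le e^{-\gamma x}n^{\gamma d/2-1}\sum_{k\ge2}C^k\max_{p}\sum_{\substack{\ell_1,\dots,\ell_k\\ \max\ell_j\ge n/(2k)}}\ \prod_{j=1}^k\ell_jv_j(\ell_j)q(\ell_j)^{p_j}. \tag{6.8}
$$
The maximum is over $p\in\{0,1,2\}^k$ with $\sum p_j=k-1$. Every such $p$ has exactly one more entry equal to $0$ than entries equal to $2$.

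**The case $d=1$.** Use the normal variables of (6.6), and define $Y_j$ from them. Fix $M\ge4$, and put
$$
L_\ell=\log(en/\ell),\qquad \omega_\ell=\min(\ell/h,\ n/\ell),\qquad
y(\ell)=\log(n/\ell)+\tfrac32\log L_\ell+\tfrac12\log\omega_\ell+M.
$$
Then $L_\ell\le y(\ell)\le(3+M)L_\ell$. Let $\mathcal G$ be the event that (6.6) holds and that $Z_I^2\le2y(\ell)$ whenever $\ell\le|I|<2\ell$. Since $\sum_\ell\omega_\ell^{-1/2}\le C$, Lemma 6.2 gives
$$
P(\mathcal G^c)\le CM^{3/2}e^{-M}+o(1).
$$

Take $\gamma=6/5$. The function $z\mapsto\min(z^2/2,y)$ is nondecreasing in $|z|$ and is $\sqrt{2y}$-Lipschitz. Also $|Z_{I_j}|\le|Z_{I_j^\circ}|+(Y_{j-1}+Y_j)/\sqrt{\ell_j}$. Hence (6.7) holds with
$$
H_j=C\ell_j^{-3/5}\exp\bigl[\tfrac65\min\{Z_{I_j^\circ}^2/2,\ y(\ell_j)\}\bigr].
$$
Integration against the normal density shows that we may take $v_j(\ell)=v(\ell)=C\ell^{-3/5}y(\ell)^{-1/2}e^{y(\ell)/5}$.

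Put $\sigma_p=\sum_\ell\ell v(\ell)q(\ell)^p$. Using $\omega_\ell\le n/\ell$ in the first sum and $\omega_\ell\le\ell/h$ in the second,
$$
\sigma_0\le C_M\sum_\ell\ell^{2/5}(n/\ell)^{3/10}\le C_Mn^{2/5},
$$
$$
\sigma_2\le C_Mn^{1/5}\sum_\ell(L/\ell)^{9/5}(\ell/h)^{1/10}\le C_Mn^{1/5}(L/h)^{9/5}.
$$
By Cauchy–Schwarz, $\sigma_1^2\le\sigma_0\sigma_2$. Therefore $\prod_j\sigma_{p_j}\le\sigma_0(\sigma_0\sigma_2)^{(k-1)/2}$, and (6.8) yields
$$
P(\mathcal G,\ R>x)\le e^{-6x/5}\sum_{k\ge2}C_M^k\,(n^{1/3}L/h)^{9(k-1)/10}\to0.
$$
Letting $M\to\infty$ finishes this case.

**The case $d=2$.** Since $R$ decreases in $h$, assume that $h=\lceil C_2L^{5/2}\rceil$. The constants $C$ below do not depend on $C_2$. Take $\gamma=1$ and $y(\ell)=L$.

Let $\mathcal G$ be the event that every interval with $|I|\ge h$ is $r_0$-typical and has $1+\Lambda_I\le CL$, and that $1+\Lambda_I\le C\log L$ if $I$ also has an endpoint at $0$ or $n$. For large $C$, (6.5) gives $P(\mathcal G)\to1$. The first claim uses a union bound over all intervals. The second uses a union bound over the $O(L)$ scales at each end.

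Put $y_1=y_k=\log L$ and $y_j=L$ otherwise. Since $A\ge0$,
$$
l_{I_j}(\theta)\le l_{I_j^\circ}(\theta)+|\theta|(Y_{j-1}+Y_j).
$$
By (6.4), condition (6.7) holds with
$$
H_j=C\int_{|\theta|\le C\sqrt{y_j/\ell_j}}e^{l_{I_j^\circ}(\theta)}\,d\theta,\qquad v_j(\ell)=Cy_j/\ell .
$$

The sum $\sum_\ell q(\ell)^p$ is at most $CL$ for $p=0$, and at most $C(L/h)^p$ for $p=1,2$. Restricting it to $\ell\ge n/(2k)$ multiplies these bounds by at most $Ck^2/L$. At most $(k+1)/2$ of the $p_j$ vanish. The inner sum in (6.8) is therefore at most
$$
C^k\cdot(\log L)^2L^{k-2}\cdot L^{(k+1)/2-1}(L/h)^{k-1}
=C^k\,\frac{(\log L)^2}{L}\Bigl(\frac{L^{5/2}}h\Bigr)^{k-1}.
$$
For large $C_2$, the sum over $k$ is $O((\log L)^2/L)$, which tends to zero. ∎

### 6.3 Proof of Lemma 3.2

Put $s=\beta L/4$. By monotonicity in $h$, it suffices to treat $h=\lfloor\epsilon s^{5/2}\rfloor$ for one small $\epsilon>0$ that does not depend on $\beta$. The constants below do not depend on $\epsilon$, on $\beta$, or on the stage of the construction.

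A *run* is a sequence of one or more adjacent intervals, each of length at least $h$. Its *weight* is the product of their values of $B$. Say that a function $G$ of $x_1,\dots,x_w$ has *type* $(w,a,\delta)$ if

- $h\le w\le e^{a-3\delta}$;
- $G$ takes values in $\{0\}\cup[e^a,e^{a+\delta}]$;
- whenever $G>0$, the interval $(0,w]$ contains a run of weight at least $G$.

The *strength* of $G$ is $\mu=\delta^2EG/w$. We construct a function of strength at least $c/\epsilon^2$ and then show how to square the strength, up to a constant factor.

Let $P_{I,\theta}$ be the law under which the parameter is $\theta$ on $I$ and $0$ elsewhere. For a small disc $\mathcal A$ near the origin and an event $\mathcal E$,
$$
E\Bigl[\mathbf 1_{\mathcal E}\int_{\mathcal A}e^{l_I(\theta)}d\theta\Bigr]=\int_{\mathcal A}P_{I,\theta}(\mathcal E)\,d\theta. \tag{6.9}
$$

**Step 1: one short segment.** We bound an expected maximum of likelihood ratios, a Shtarkov (1987) sum, from below by probabilities of correct identification.

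Let $\rho=\sqrt{s/h}$, which tends to zero, and let $\mathcal A$ be the disc with center $(\rho,0)$ and radius $\rho/10$. Let $\mathcal I=\mathcal I(h,\lceil\kappa h/s\rceil)$, where $\kappa$ is a large constant. This family has at least $cs^2$ members. Put $F_I=\int_{\mathcal A}e^{l_I(\theta)}d\theta$. Let $I^*$ maximize $S_I^{(1)}-\rho|I|/2$ over $\mathcal I$, where $S_I^{(1)}$ is the first coordinate of $S_I$.

Fix $I\in\mathcal I$ and $\theta\in\mathcal A$. Under $P_{I,\theta}$, the criterion at $J$ minus the criterion at $I$ is a sum of $|I\triangle J|$ independent terms, each with mean at most $-\rho/3$. Chernoff's bound with exponent $\rho/6$ shows that this sum is nonnegative with probability at most $e^{-\rho^2|I\triangle J|/36}$. For large $\kappa$, therefore,
$$
P_{I,\theta}(I^*\ne I)\le\sum_{u\ge1}4ue^{-\kappa u/36}\le\tfrac14 .
$$
By Chebyshev's inequality, under the same law and uniformly in $\theta'\in\mathcal A$,
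$$
l_I(\theta')=\tfrac12|I|\bigl(|\theta|^2-|\theta-\theta'|^2\bigr)+o_p(s).
$$
The leading term lies in $[0.38s,1.82s]$, and the logarithm of the area of $\mathcal A$ is $O(\log s)$. Thus $\log(\pi_*F_I)\in[s/3,2s]$ with probability tending to one, uniformly in $I$ and $\theta$. Summing (6.9) over $I$ gives
$$
E\bigl[\pi_*F_{I^*};\ \log(\pi_*F_{I^*})\in[s/3,2s]\bigr]\ge cs^2\rho^2=cs^3/h.
$$

Divide $[s/3,2s]$ into 20 windows of width $\delta_0=s/12$, and select the window $[a_0,a_0+\delta_0]$ that contributes most. Let $G$ equal $\pi_*F_{I^*}$ when its logarithm lies in that window, and $0$ otherwise. We have $B(I^*)\ge\pi_*F_{I^*}$ and $a_0-3\delta_0\ge s/12\ge\log(3h)$. So $G$ has type $(3h,a_0,\delta_0)$, and its strength satisfies
$$
\mu_0\ge cs^5/h^2\ge c/\epsilon^2. \tag{6.10}
$$

**Step 2: pairing.** Suppose that $G$ has type $(w,a,\delta)$ and strength $\mu\ge1$, and that
$$
a+\delta\le4s,\qquad \sqrt s\le\delta\le s,\qquad EG<s^3w .
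$$
We construct a function of type $(w',a',\delta/2)$ with $a'\le a+8\delta$ and strength at least $c_1\mu^2$, where $c_1\in(0,1)$ is a constant.

First set $G$ to zero on the event $Y((0,w])>s\sqrt w$. By (6.5), this lowers $EG$ by at most $Ce^{4s-cs^2}$. Since $EG\ge w/s^2$, at least half of $EG$ remains.

Take $N=\lfloor e^{a-\delta}/w\rfloor$ consecutive blocks of length $w$, and put $w'=Nw$. Let $G_i$ be $G$ evaluated on block $i$. Consider the pairs $i<j$ with $i\le N/2$ for which the stretch $J$ strictly between blocks $i$ and $j$ has length
$$
g\in[e^{a-2\delta},\ w'/3].
$$
For such a pair define
$$
F_{ij}=\int_{|\theta|\le\sqrt{\delta/g}}e^{l_J(\theta)}d\theta,\qquad
\mathcal E_{ij}=\{1\le gF_{ij}\le e^{4\delta}\}\cap\{G_t=0\text{ for all }t\ne i,j\}.
$$
Both are independent of $(G_i,G_j)$. On the domain of integration, $w|\theta|^2\le\delta e^{-\delta}$, which is smaller than every fixed negative power of $s$.

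We claim that
$$
E[F_{ij};\mathcal E_{ij}]\ge\delta/g. \tag{6.11}
$$
By Markov's inequality, $P(G>0)\le\bar p:=s^3we^{-a}$. Also $\bar p\ge e^{-4s}$. If a block has parameter $\theta$ in the domain of integration, Hölder's inequality bounds the probability of $G>0$ by
$$
\bar p^{\,1-1/s}\bigl(Ee^{s\,l_{(0,w]}(\theta)}\bigr)^{1/s}\le e^4\bar p\,e^{ws|\theta|^2}\le C\bar p .
$$
Since $N\bar p\le s^3e^{-\delta}\to0$, all the $G_t$ vanish with $P_{J,\theta}$-probability tending to one.

Under the same law, $|S_J|\le2g|\theta|+O_p(\sqrt g)$. So, with probability tending to one, $\sqrt{\delta/g}\,|S_J|\le3\delta$, and then $gF_{ij}\le4\delta e^{3\delta}\le e^{4\delta}$. These estimates are uniform. The domain has area greater than $3\delta/g$. Thus (6.9) gives the lower bound $2\delta/g$ when the requirement $gF_{ij}\ge1$ is omitted. Imposing that requirement costs at most $1/g$, which proves (6.11).

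Now put
$$
\tilde G=\frac{\pi_*}{e}\sum_{(i,j)}G_iG_jF_{ij}\mathbf 1_{\mathcal E_{ij}}.
$$
At most one term is nonzero. Suppose the term $(i,j)$ is nonzero, and let $I\supseteq J$ be the interval between the runs in blocks $i$ and $j$. The set $I\setminus J$ consists of one subinterval of each of those blocks. On the domain of $F_{ij}$, therefore,
$$
l_I(\theta)\ge l_J(\theta)-2s\sqrt w\,|\theta|-2w|\theta|^2\ge l_J(\theta)-1 .
$$
Hence $B(I)\ge\pi_*F_{ij}/e$. The two runs together with $I$ form a run of weight at least $\tilde G$.

For each $i\le N/2$, the sum of $1/g$ over the permitted $j$ is at least $(\delta-C)/w$. By (6.11),
$$
E\tilde G\ge c(EG)^2N\delta^2/w,\qquad\text{so that}\qquad \delta^2E\tilde G/w'\ge c\mu^2 .
$$
Since $\log g\in[a-2\delta,a-\delta]$, every nonzero value of $\tilde G$ satisfies
$$
\log\tilde G\in[a+\delta-C,\ a+8\delta]\subseteq[a+\delta/2,\ a+8\delta].
$$
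Divide the last interval into 15 windows of width $\delta/2$, and keep only the window $[a',a'+\delta/2]$ that contributes most to $E\tilde G$. We have $\log w'\le a-\delta\le a'-3\delta/2$. The resulting function has the required type and strength.

**Step 3: iteration.** By (6.10), we can fix $\epsilon$ so that $c_1\mu_0\ge e$. Repeat Step 2 as long as $EG<s^3w$. After $k$ repetitions,
$$
\delta_k=2^{-k}s/12,\qquad a_k\le2s+16\delta_0=10s/3,\qquad \mu_k\ge c_1\mu_k\ge\exp(2^k).
$$
As long as $EG<s^3w$, we have $\mu_k<s^5$. Then $2^k<5\log s$ and $\delta_k\ge\sqrt s$, so Step 2 applies again. The same bound on $k$ shows that the process stops.

It stops with $EG\ge s^3w$ and $a+\delta\le4s$. Divide $[a,a+\delta]$ into at most $s$ windows of length at most one. The window that contributes most yields a number $x\le4s$ such that
$$
P(G\ge e^x)\ge s^2we^{-x-1}\ge swe^{-x}.
$$

**Step 4: joining the runs.** This is a rare-stretch argument, as in Giacomin and Toninelli (2006). Divide $(0,n]$ into blocks of length $w\le n^\beta$, with a possible remainder. Among the even-numbered blocks other than the last full block, let $\nu$ be the number on which $G\ge e^x$. This count is binomial, so with high probability
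$$
\nu\ge sne^{-x}/4\ge n^{1-\beta}.
$$
Take one run of weight at least $e^x$ from each of these blocks, and use the $\nu+1$ remaining intervals as segments. Each remaining interval contains a full block, so the segmentation is admissible. By (6.1) at $\theta=0$ and the concavity of the logarithm, its score is at least
$$
\nu x-(\nu+1)\Bigl(\log\frac n{\nu+1}+C\Bigr)\ge\nu\{\log(s/4)-C\}-L-C\ge\nu .\qquad∎
$$

### 6.4 Proof of Lemma 3.3

Let $\mathcal N_j(r)$ be the closed ball of radius $r$ in the coordinates centered at $\theta_j$. Fix $r\le r_0$ so that $\mathcal N_j(r)$ and $\mathcal N_{j+1}(r)$ are disjoint for every $j$.

**Coarse localization.** Fix a small $\eta>0$. Let $U^-$ and $U^+$ be the intervals of length $\lfloor\eta n\rfloor$ immediately to the left and right of $\tau_j^0$, where $1\le j<m_0$. With high probability they are $r$-typical for $\theta_j$ and $\theta_{j+1}$, respectively. Every $\theta$ lies outside at least one of the two balls. For any interval $I\supseteq U^-\cup U^+$, (6.2) then gives
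$$
B(I)\le e^{-c\eta n}\{B(I\setminus U^-)+B(I\setminus U^+)\}.
$$
Each term in braces has mean one, so with high probability it is at most $n^3$ for all $I$. Hence $b(I)\le-c\eta n+CL$.

Cut $I$ at every true change-point whose distance from both ends of $I$ is at least $h$. This gives at most $m_0$ pieces, each of length at least $h$. Each piece lies in a single true segment, except for observations within distance $h$ of a true change-point. Apply (6.1) to each piece at the parameter of that true segment. The total score of the pieces is at least $-CL-O_p(h)$, uniformly in $I$, because the log-likelihood ratios of the exceptional observations are integrable.

With high probability this total exceeds $b(I)$, so $I$ is not a segment of $\hat{\boldsymbol\tau}$. Since $\eta$ is arbitrary, $u_j=o_p(n)$.

**Moving to the true change-points.** Starting from $\hat{\boldsymbol\tau}$, we treat $j=1,\dots,m_0-1$ in turn. Nothing is needed if $u=u_j=0$. By symmetry, suppose the nearest estimated change-point is $\tau_j^0-u$. Put $U=(\tau_j^0-u,\tau_j^0]$. Write the current segment containing $U$ as $U\cup J$, where $J$ starts at $\tau_j^0$. Let $J'$ be the current segment immediately to the left of $U$.

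We make one of two changes:

- if $\hat m=m_0$ or $u<h/2$, replace $J'$ and $U\cup J$ by $J'\cup U$ and $J$;
- otherwise, replace $U\cup J$ by $U$ and $J$.

A segment altered at an earlier step can reappear here only if its length is of order $n$. Hence $|J|\ge\max(u,h/2)$. Under the first change, we also have $|J'|\ge\max(u,h/2)$. All segments thus keep length at least $h/2$, and their number never decreases. If $\hat m=m_0$, then $J$ and $J'$ have lengths of order $n$, and the procedure ends at $\boldsymbol\tau^0$.

Use the coordinates centered at $\theta_j$. The strong law gives $\sup_u(|S_U|-\eta u)=O_p(1)$ for every $\eta>0$, where $U$ ranges over terminal subintervals of the $j$th true segment. The function $A$ is bounded away from zero on $\mathcal N_{j+1}(r)$, and $A\le r'^2$ on $\mathcal N_j(r')$. Also, $B(U)$ is a nonnegative mean-one martingale in $u$. We can therefore choose $0<c_0\le r^2/16$, then a small $r'>0$, and then $\xi=O_p(1)$, so that for all $u$,
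$$
\sup_{\mathcal N_{j+1}(r)}l_U\le\xi-c_0u,\qquad \inf_{\mathcal N_j(r')}l_U\ge-\xi-c_0u/2,\qquad B(U)\le e^\xi. \tag{6.12}
$$

In both cases (i) and (ii), with high probability, $J$ is $r$-typical for $\theta_{j+1}$. Under the first change, $J'$ is also $r'$-typical for $\theta_j$. Indeed, their lengths tend to infinity, and each lies within twice its own length of $\tau_j^0$. The strong law for partial sums starting at $\tau_j^0$ therefore applies uniformly. If either interval crosses another true change-point, its length is of order $n$ and only $o_p(n)$ of its observations lie beyond that point, which does not affect the conclusion.

Split the integral defining $B(U\cup J)$ into $\mathcal N_{j+1}(r)$ and its complement. By (6.2), (6.12) and $|J|\ge u$,
$$
B(U\cup J)\le B(J)\bigl\{e^{\xi-c_0u}+e^{-r^2|J|/16}B(U)\bigr\}\le2B(J)e^{\xi-c_0u}.
$$
Under the first change, (6.2) shows that the posterior given $J'$ assigns mass at least $1/2$ to $\mathcal N_j(r')$. Hence
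$$
B(J'\cup U)\ge\tfrac12B(J')e^{-\xi-c_0u/2}.
$$
Under the second change, $B(U)\ge ce^{-\xi-c_0u/2}$, since $\mathcal N_j(r')$ has positive prior mass. Either change alters $V$ by an amount at least $c_0u/2-2\xi-C$. Summing over $j$ proves (3.1). ∎

### 6.5 Proof of Theorem 3.1

**Part (a).** Since $u_j=o_p(n)$, we have $P(\hat m\ge m_0)\to1$. The true segmentation is admissible, so $V(\hat{\boldsymbol\tau})\ge V(\boldsymbol\tau^0)$. On the event $\hat m=m_0$, Lemma 3.3(i) then gives $\sum_j|\hat\tau_j-\tau_j^0|=O_p(1)$.

Fix an integer $K$, and consider segmentations with $m_0$ segments and $|\tau_j-\tau_j^0|\le K$ for all $j$. Let $J_j$ be the $j$th true segment with $K$ observations removed from each end. The $j$th segment of $\boldsymbol\tau$ is $J_j\cup U$ with $|U|\le4K$. For every small $r$, the interval $J_j$ is $r$-typical with high probability. By (6.2),
$$
D(J_j\cup U)/D(J_j)=\{1+o_p(1)\}\prod_{i\in U}f(x_i|\theta_j).
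$$
Uniformly over these finitely many segmentations, therefore,
$$
V(\boldsymbol\tau)-V(\boldsymbol\tau^0)=\sum_{j=1}^{m_0-1}\{Q_j(\tau_j)-Q_j(\tau_j^0)\}+o_p(1).
$$
For large $n$, the joint law of the sums on the right does not depend on $n$. The gap between their largest value and any smaller value is thus bounded away from zero in probability. So, with high probability, every maximizer of the left side maximizes the sum on the right.

Finally, $Q_j(\tau_j^0+\cdot)-Q_j(\tau_j^0)$ is a two-sided random walk with negative drift in both directions. All its maximizers are $O_p(1)$. Letting $K\to\infty$ proves (a).

**Sufficiency in (b), (c) and (d).** If $\hat m>m_0$, the segmentation $\boldsymbol\tau'$ of Lemma 3.3(ii) strictly refines $\boldsymbol\tau^0$, and $V(\boldsymbol\tau')-V(\boldsymbol\tau^0)\ge-\xi_n$. Apply Lemma 3.1 to each true segment, with minimum length $\lceil h/2\rceil$ and with $C_*$ large if $d=2$. It shows that the maximum of $V(\boldsymbol\tau')-V(\boldsymbol\tau^0)$ over such strict refinements tends to $-\infty$ in probability. Thus $P(\hat m>m_0)\to0$.

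**Overfitting in (c).** Apply Lemma 3.2 to the first true segment with $\beta/2$ in place of $\beta$, and keep the other true segments whole. For small $c_*$, this and (6.1) give $V(\hat{\boldsymbol\tau})\ge cn^{1-\beta/2}-CL$ with high probability. Since $EB(I)=1$, with high probability every interval has $b(I)\le3L$. Hence $\hat m\ge V(\hat{\boldsymbol\tau})/(3L)\ge n^{1-\beta}$.

**Necessity in (b) and (d).** Work on the event $\hat m=m_0$, in the coordinates centered at $\theta_1$. By (a), the first estimated segment $\hat I$ differs from the first true segment by $O_p(1)$ observations. Its maximum likelihood estimator therefore satisfies $\hat\theta=O_p(n^{-1/2})$.

Split $\hat I$ into consecutive intervals $I_1,I,I_2$, with $I$ inside the first true segment. Apply (6.1) at $\hat\theta$ to $I_1$ and $I_2$, and (6.3) to $\hat I$. This gives
$$
\log\frac{D(I_1)D(I)D(I_2)}{D(\hat I)}\ge b(I)-|\hat\theta|\,|S_I|-\tfrac d2L\,\mathbf 1\{I_1\ne\emptyset\}-C_0 \tag{6.13}
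$$
for a deterministic constant $C_0$. If the split is admissible, the left side cannot be positive.

Let $d=1$, and suppose that $h\le\ell:=\lceil\lambda n^{1/3}L\rceil$ along a subsequence, for a fixed $\lambda>0$. The middle third of the first true segment contains at least $cn/\ell$ disjoint blocks of length $3\ell$. By (6.5), $|\hat\theta||S_I|=o_p(1)$ uniformly over subintervals of these blocks.

Put $z=\{\log(n\ell)+C_1\}^{1/2}$, with $C_1$ a large constant. By (6.6), a subinterval with $|I|\ge\ell$ and $Z_I>z$ has $b(I)\ge L/2+C_0+1$, which makes (6.13) positive. By Lemma 6.2, each block contains such a subinterval, independently, with probability at least $cL^{3/2}(n\ell)^{-1/2}$. Along the subsequence, therefore,
$$
\limsup P(\hat m=m_0)\le\exp(-c\lambda^{-3/2})<1,
$$
where $c$ does not depend on $\lambda$. This proves necessity. Letting $\lambda\downarrow0$ proves the last assertion of (b).

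Let $d\ge3$, and suppose that $h$ is bounded along a subsequence. Fix $\theta$ with $0<|\theta|\le r_0$. When the data have parameter $\theta$, the quantity $l_{(0,\ell]}(\theta)-\frac d2\log\ell$ tends to infinity with $\ell$. For fixed $\ell$, the laws with parameters $\theta$ and $0$ are equivalent. By (6.1), there is thus a fixed $\ell$, at least as large as the bound on $h$, such that $b((0,\ell])>C_0+1$ with a positive probability that does not depend on $n$. Take $I_1=\emptyset$ and $I=(0,\ell]$ in (6.13). This gives $\limsup P(\hat m=m_0)<1$ along the subsequence. ∎

### 6.6 Proof of Corollary 3.1

Choose a neighborhood of $\alpha^*$ on which $\pi(\cdot|\alpha)\le\bar\pi$ and on which the same $r_0$ and $\pi_*$ can be used. It contains $\hat\alpha_n$ with high probability.

Lemma 6.1 is deterministic and holds simultaneously for all $\alpha$ in this neighborhood. Every lower bound on $B$ above uses only that lemma or the inequality $\pi\ge\pi_*$. In particular, the functions $G$ of Section 6.3 and the events used in the necessity proofs can be chosen independently of $\alpha$.

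The only other facts used about the prior are $EB(I)=1$ and the martingale bound in (6.12). Both serve only as upper bounds on $B$. They remain valid up to a constant factor, because $B(I)\le C\bar B(I)$ for all these $\alpha$, where $\bar B$ is defined from the fixed prior $\bar\pi/\int\bar\pi$. Hence all the estimates hold simultaneously in $\alpha$, and in particular at $\hat\alpha_n$. ∎
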